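# No Portfolio Is Universal for the Optimal Policies With Transaction Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When trading is free, the growth-optimal policy for an i.i.d. market is a constant rebalanced portfolio, and Cover's universal portfolio matches the growth rate of the best such policy on every price sequence. With a percentage commission, the optimal policies instead keep the portfolio in a no-trade region. For two stocks they can still be matched (Iyengar, 2005). We show that this fails for more stocks. For every positive commission and $m\ge4$ stocks, every on-line strategy falls exponentially behind some optimal policy on some market. The same holds for three stocks and all sufficiently small positive commissions, at a rate that does not shrink with the commission. The best achievable ratio per period is of order $1/m$, just as it is against an investor who knows the future. An exponential gap remains even against the policy that is optimal for the market's own empirical distribution. We conclude by showing that universality survives, for any number of stocks, among monotone policies.

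**Keywords:** universal portfolios, transaction costs, no-trade regions, growth-optimal policies, lower bounds

## 1. Introduction

A growth-optimal policy is a trading rule that maximizes long-run growth when each period's returns are drawn independently from a known distribution. If trading is free, such a policy is a constant rebalanced portfolio, or CRP (Kelly, 1956; Breiman, 1961). Cover's (1991) theorem therefore says that a single strategy grows, on every market, as fast as the optimal policy of whichever i.i.d. model does best in hindsight.

With a commission, an optimal investor trades only when her portfolio leaves a no-trade region (Taksar et al., 1988; Davis & Norman, 1990). For example, suppose that exactly one of three stocks survives each period, all three being equally likely, and that purchases carry a 50% commission. An investor holding $(600,250,0)$ dollars should move to $(300,250,200)$. She would have left the second stock alone at any value between 200 and 300. Unlike a CRP, her portfolio remembers a real number.

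Blum and Kalai (1999) extended Cover's algorithm to a commission $c$. For $m$ stocks and $n$ periods they proved

$$\frac{\text{wealth of UNIVERSAL}_c}{\text{wealth of best CRP}}\ \ge\ \frac1{((1+c)n+1)^{m-1}}.$$

CRPs are generally not optimal when $c>0$, however. The full counterpart of Cover's theorem would have the best optimal policy in the denominator. Iyengar (2005) obtained such a guarantee for two stocks, where the no-trade region is an interval, and Iyengar and Cover (2000) studied horse races. Other positive results concern parameterized strategies satisfying a continuity condition (Akcoglu et al., 2004), choices of rebalancing times (Kozat & Singer, 2011), or stochastic markets (Vanli et al., 2016; Lee, 2026). To our knowledge, the question has remained open for three or more stocks.

We answer it negatively. In Section 3 we show that for every $c>0$, every $m\ge9$, and every strategy ALG, there is a market on which

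$$\frac{\text{wealth of ALG}}{\text{wealth of best optimal policy}}\ \le\ 1000\left(\frac{20}{m-8}\right)^{n-2}.$$

The uniform CRP achieves a ratio of $(2m)^{-n}$ even against an investor who knows the future. Up to a constant factor per period, the optimal policies are thus as hard to compete with as she is.

In Section 4 we obtain an exponentially small ratio for all $m\ge4$ and $c>0$. In Section 5 we do so for three stocks and all sufficiently small $c>0$, with arbitrarily small price moves. Three stocks with a large commission is the one case we leave open. Without commission, the best CRP can also be described as the optimal policy for the market's empirical distribution. Section 6 shows that this benchmark is unattainable too.

Each of the first three bounds uses only a one-parameter family of models. The analysis of Blum and Kalai rests on nearby parameters earning similar wealth, which they derive from the fact that extra stock never hurts a CRP. In Section 7 we show that this monotonicity alone suffices for universality. With three or more stocks, optimal policies can lack it.

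Blum and Kalai also proved an exponential lower bound, for semi-constant-rebalanced portfolios, which make a separate decision in hindsight each period. Our policies are stationary and uniquely determined by their models, and the hindsight is stored in the digits of one parameter. That device is familiar from interval dynamics (Li & Yorke, 1975) and curve fitting (Piantadosi, 2018). Our task is to make the solution of a concave control problem read those digits, in a market the on-line investor cannot exploit. The results concern arbitrary markets, and do not rule out learning in a market that really is i.i.d.

## 2. Notation and definitions

A market is a sequence of nonzero price relative vectors $x_1,x_2,\ldots\in\mathbb R_+^m$. Holdings are vectors $g\in\mathbb R^m_+$, with total value $|g|=\sum_jg_j$. We write $\circ$ for the coordinatewise product, and quotients of vectors are also coordinatewise. The all-ones vector is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean norm.

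### 2.1. Commission

We use the model of Blum and Kalai, with a commission $0<c\le1$ on purchases. Put $\kappa=1+c$. Holdings $g$ can be traded for $h\ge0$, written $g\to h$, if $|h|+c\sum_j(h_j-g_j)_+\le|g|$. Equivalently,

$$r\cdot h\le r\cdot g\quad\text{for every } r\in[1,\kappa]^m. \tag{1}$$

We call these vectors $r$ *valuations*. We use three properties. The first two follow from (1), and the third is the Kuhn–Tucker condition.

1. The relation $\to$ is transitive and is preserved by nonnegative linear combinations.
2. If $\kappa|h|\le|g|$, then $g\to h$. Hence if $g\to h$, $e\ge0$, and $|e|\le\epsilon|g|$, then $(1+\kappa\epsilon)g\to h+e$.
3. Let $F$ be concave, differentiable, and strictly increasing. A point $h>0$ maximizes $F$ subject to $g\to h$ if and only if $\nabla F(h)$ is a positive multiple of a valuation $r$ such that $r\cdot h=r\cdot g$, $r_j=\kappa$ for each stock bought, and $r_j=1$ for each stock sold.

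All investors start from the same arbitrary holdings $g_0$, with $|g_0|=1$. A *strategy* sees $x_1,\ldots,x_{t-1}$, makes a trade $g_{t-1}\to h_t$, and ends period $t$ with $g_t=h_t\circ x_t$. Its wealth after $n$ periods is $|g_n|$. The expected holdings of a randomized strategy form a deterministic strategy, so we consider only deterministic ones. A *policy* is a strategy of the form $h_t=T(g_{t-1})$, where $T(sg)=sT(g)$ for $s\ge0$.

### 2.2. Optimal policies

A *model* is a finitely supported distribution $P$ on nonzero price relative vectors that gives positive probability, however small, to every unit vector. This condition makes the optimal policy unique. Allowing more distributions could only enlarge the benchmark.

Let $\mathcal V$ consist of the continuous concave functions $V:\mathbb R^m_+\setminus\{0\}\to\mathbb R$ with $V(sg)=V(g)+\log s$, and put $V(0)=-\infty$. For such $V$, the function $e^V$ is quasiconcave and homogeneous, hence concave and nondecreasing. The Bellman operator is

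$$(B_PV)(g)=\max_{g\to h}\ \mathrm E_P\,V(h\circ X). \tag{2}$$

**Definition 1 (Optimal policy).** Let $V_P\in\mathcal V$ be such that $B_PV_P-V_P$ is constant. The optimal policy $T_P$ sends $g$ to the maximizer in (2) with $V=V_P$.

The next lemma collects standard facts. Its proof uses a span contraction (Puterman, 1994) and the first-order argument of Bell and Cover (1988).

**Lemma 1.** *For every model $P$, the policy $T_P$ exists and is unique, and $T_P(g)>0$ for $g\neq0$. Moreover:*

*(a) $T_P(g)$ is jointly continuous in $g$ and in the atoms and probabilities of $P$. It is the limit, as $k\to\infty$, of the first trade of an investor who maximizes expected log wealth after $k$ periods.*

*(b) If the market is drawn i.i.d. from $P$, then every strategy satisfies $\mathrm E[\text{wealth of ALG}/\text{wealth of }T_P]\le\kappa^2$, even if the two start from different holdings of one dollar.*

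**Proof:** By Properties 1 and 2, $B_P$ maps $\mathcal V$ into itself. Let $\operatorname{osc}$ denote supremum minus infimum, and let a unit vector $e_j$ have probability $\beta>0$. For $V,V'\in\mathcal V$, the difference $V-V'$ is constant on rays, so the atom $e_j$ contributes to $\mathrm E(V-V')(h\circ X)$ an amount independent of $h$. Therefore

$$\operatorname{osc}(B_PV-B_PV')\le(1-\beta)\operatorname{osc}(V-V').$$

Since $\mathcal V$ modulo constants is complete, $V_P$ exists and is unique up to a constant. Value iteration converges to it, and

$$\operatorname{osc}(V_P-V)\le\operatorname{osc}(B_PV-V)/\beta\qquad(V\in\mathcal V). \tag{3}$$

The objective in (2) contains the terms $P(e_j)\log h_j$, so its maximizer is positive and unique. The exponential of the objective is jointly continuous, and the feasible set varies continuously with $g$. The maximum theorem and (3) now give (a).

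For (b), let $g_n^*$ be the holdings of $T_P$. Let $g_n$ be those of ALG divided by $\kappa$, which are attainable from the start of $T_P$. By the Bellman equation, $T_P$ maximizes the expected final value of $V_P$. Comparing it with $(1-s)g_n^*+sg_n$ and using concavity of $e^{V_P}$, we get

$$\mathrm E\log\big(1-s+se^{V_P(g_n)-V_P(g_n^*)}\big)\le0.$$

Differentiating at $s=0$ gives $\mathrm E\,e^{V_P(g_n)-V_P(g_n^*)}\le1$. Finally, $V_P-\log|\cdot|$ has oscillation at most $\log\kappa$ by Property 2. □

We will identify optimal policies by guessing the valuation that applies after each outcome. Given a finitely supported $P$ and a valuation $r^x$ for each atom $x$, define

$$F(h)=\mathrm E_P\log\big(r^X\cdot(h\circ X)\big),\qquad \bar F(g)=\max_{g\to h}F(h),\qquad C_x=\max_{h\ge0,\ r^x\cdot h\le1}F(h).$$

By (1),

$$\bar F(g)\le\log(r^x\cdot g)+C_x. \tag{4}$$

Call $h$ a *resting point* if it attains $\bar F(g)$ for some $g\ne0$.

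**Lemma 2.** *Suppose $P$ gives probability $\beta>0$ to some unit vector. Suppose also that for each resting point $h$ and atom $x$, inequality (4) has slack at most $\epsilon\le1$ at $g=h\circ x$. Let $P'$ be the mixture of $P$, with weight $1-\mu$, and the uniform distribution on unit vectors, with weight $\mu$. Then, as $\mu\to0$,*

$$F(T_{P'}(g))\ge\bar F(g)-2\epsilon/\beta-O(\mu\log(1/\mu)).$$

*The constant depends only on $m$, $\beta$, and upper and lower bounds on $|x|$ for the atoms. If $P$ is a model, we may take $\mu=0$ and omit the last term.*

**Proof:** Let $|g|=1$, $C=\mathrm E_PC_X$, and $\nu=\mu\log(1/\mu)$. Note that $\bar F\in\mathcal V$. Whenever $g\to h$, (4) gives

$$\mathrm E_{P'}\bar F(h\circ X)\le(1-\mu)(F(h)+C)+O(\mu). \tag{5}$$

If $h$ attains $\bar F(g)$, then trading to $(1-\mu)h+\mu\mathbf 1/(\kappa m)$ shows that

$$B_{P'}\bar F(g)\ge\bar F(g)+C-\epsilon-O(\nu).$$

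So $\operatorname{osc}(B_{P'}\bar F-\bar F)\le\epsilon+O(\nu)$, and (3) gives $\operatorname{osc}(V_{P'}-\bar F)\le\epsilon/\beta+O(\nu)$. At $h=T_{P'}(g)$, the left side of (5) is therefore at least $\bar F(g)+C-\epsilon-\epsilon/\beta-O(\nu)$. □

A *linear family* is a set of models $P_\theta$, indexed by a closed bounded interval, whose probabilities are fixed and whose atoms are affine in $\theta$. We write $T_\theta$ for $T_{P_\theta}$. On any fixed finite market, the holdings of $T_\theta$ are continuous in $\theta$. We select $\theta$ by repeated use of an elementary fact.

**Interval fact.** If a continuous function on a closed bounded interval takes every value in a closed interval $J$, then it maps some closed subinterval exactly onto $J$.

## 3. Analysis with many stocks

An investor who regards several stocks as nearly identical decides how much of them to hold in total, and lets a very small consideration decide which one to buy. We first show that this consideration can be programmed.

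### 3.1. Breaking ties

Partition the stocks into $d\ge2$ groups, at least one of which is a single stock. Write $[h]\in\mathbb R^d_+$ for the vector of group totals. Let

$$f(H)=\frac1d\sum_a\log H_a,$$

and let $T_0(G)$ maximize $f(H)$ subject to $G\to H$. This is the rule in our opening example. By Property 3, every coordinate of $T_0(G)$ is at least $|G|/(d\kappa^2)$.

Let $r^a\in\mathbb R^d$ equal $1$ in coordinate $a$ and $\kappa$ elsewhere. We also regard it as a valuation on stocks, constant on each group. Give each stock $j$ of group $a$ a vector $w_j\in\mathbb R^d$, affine in $\theta$, such that

$$w_j\cdot r^a=0. \tag{6}$$

The *score* of stock $j$ at holdings $g$ is $\sigma_j=w_j\cdot\nabla f(T_0[g])$.

**Lemma 3.** *For every $\epsilon>0$ there is a linear family such that, for all $\theta$ and all $g$ with $|g|=1$, the holdings $h=T_\theta(g)$ satisfy:*

*(a) $\|[h]-T_0[g]\|\le\epsilon$.*

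*(b) If $g$ vanishes on group $a$, then $\sum_{j\in a}h_j(\max_{i\in a}\sigma_i-\sigma_j)\le\epsilon$.*

**Proof:** Add a large multiple of $\sum_{b\ne a}(e_b-\kappa e_a)$ to every $w_j$ in group $a$. This preserves (6) and all score differences within the group, so we may assume that $w_j(b)\ge0$ for $b\ne a$.

For a small $\eta>0$, let $P$ be uniform on $2d$ atoms, two for each group $a$. The first is the indicator vector of the group. The second gives stock $j$ of group $b$ the price relative

$$\frac{1_{\{a=b\}}+2\eta\,w_j(a)}{r^a_b}.$$

Attach the valuation $r^a$ to both. The singleton group supplies a unit vector of probability at least $1/(2d)$. We have $F(h)=\frac12f([h])+\frac12f([h]+2\eta\sum_jh_jw_j)$. When the group totals are bounded above and away from zero, this gives

$$F(h)=f([h])+\eta\sum_jh_j\,w_j\cdot\nabla f([h])+O(\eta^2). \tag{7}$$

All estimates here are as $\eta\to0$, uniformly in $g$ and $\theta$.

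The totals reachable from $g$ are exactly the $H$ with $[g]\to H$. Also, $e^{F(h)}\to e^{f([h])}$ uniformly on bounded sets. By compactness, every $h$ reachable from $g$ with $F(h)\ge\bar F(g)-o(1)$ has

$$[h]=T_0[g]+o(1). \tag{8}$$

We now check the hypothesis of Lemma 2. Fix a group $a$. The maximizer of $f$ on $r^a\cdot H\le1$ is $H^*=1/(d\,r^a)$, and $\nabla f(H^*)=r^a$. Put $M_b=\max_{j\in b}w_j\cdot r^a$. By the same compactness argument, a maximizer of $F$ on $r^a\cdot h\le1$ has totals $H^*+o(1)$. For either atom $x$ of group $a$, (7) therefore gives

$$C_x\le f(H^*)+\eta\sum_bH_b^*M_b+o(\eta).$$

Let $h$ be a resting point, scaled so that $g=h\circ x$ satisfies $r^a\cdot g=1$. By (8), $g$ has $1-O(\eta)$ in group $a$ and $O(\eta)$ elsewhere. Sell group $a$ proportionally down to $H_a^*$. Bring each other group $b$ up to $H_b^*$ by buying a stock that attains $M_b$. This trade is feasible because $r^a\cdot H^*=1$.

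By (6), every stock of group $a$ attains $M_a$. So all but $O(\eta)$ of the money is now in stocks attaining their group's maximum. By (7), the new holdings have $F$-value $f(H^*)+\eta\sum_bH_b^*M_b+O(\eta^2)$. The slack in (4) is thus $o(\eta)$.

Apply Lemma 2 with $\mu=\eta^2$, and let $P_\theta$ be the resulting model. Then $F(T_\theta(g))\ge\bar F(g)-o(\eta)$, and (8) gives (a).

If $g$ vanishes on group $a$, it costs nothing to redirect all purchases in that group to its highest-scoring stock. By (7) and (8), this increases $F$ by $\eta$ times the sum in (b), up to $o(\eta)$. The sum is therefore $o(1)$. □

### 3.2. A policy that predicts the winners

**Theorem 1.** *For every $0<c\le1$ and $m\ge9$ there is a linear family with the following property. For every strategy ALG there are an infinite market and a parameter $\theta$ such that, for all $n\ge2$,*

$$\frac{\text{wealth of ALG}}{\text{wealth of }T_\theta}\le1000\left(\frac{20}{m-8}\right)^{n-2}.$$

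**Proof:** The idea is that two stocks survive each period. The policy sells one and keeps the other, and their ratio tells it which two will survive next.

Let $k=\lfloor(m-5)/4\rfloor\ge(m-8)/4$. Use a singleton group 0 and groups $1,2,3,4$ of at least $k+1$ stocks each. Suppose the totals before a trade are $(0,4z\zeta,\zeta,0,0)$, with $1\le z\le\kappa$. By Property 3, $T_0$ moves to

$$(z\zeta/\kappa,\ z\zeta,\ \zeta,\ z\zeta/\kappa,\ z\zeta/\kappa), \tag{9}$$

where $\nabla f$ is proportional to $(\kappa,1,z,\kappa,\kappa)$. Define the *pointer*

$$\tau=(k+1)\big(20(z-1)/c-\theta\big),\qquad\theta\in[0,1].$$

Give the $i$th stock of group 3 the label $i-\frac12$, and the $i$th stock of group 4 the label $i$. For a stock $j$ with label $s$, choose $w_j$ satisfying (6) and

$$w_j\cdot(\kappa,1,z,\kappa,\kappa)=2s\tau-s^2\qquad\text{for all }z.$$

This is possible because the right side is affine in $z$, and because $r^3$ and $r^4$ lie outside the span of these vectors when $\kappa>1$. In each group, the highest score belongs to the label nearest $\tau$. Define the vectors for groups 1 and 2 symmetrically, exchanging the pairs $(1,2)$ and $(3,4)$.

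Apply Lemma 3. Below, $o(1)$ refers to its tolerance $\epsilon\to0$. We fix $\epsilon$ small enough for the strict inequalities that follow, none of which depends on $n$.

In period 1, group 0 has price relative 1 and all other stocks have 0. The policy then buys equal amounts of the other groups, up to $o(1)$. In period 2, group 1 has price relative 1, group 2 has $1/(4+c/5)$, and all other stocks have 0. Afterwards $z=1+c/20+o(1)$ and $\zeta\ge1/840-o(1)>1/1000$. The following invariant therefore holds with $\Theta=[0,1]$:

> Only one pair of groups has survived. On the closed interval $\Theta$ we have $z\in[1,1+c/10]$, and $\tau$ takes every value in $[\frac12,k+\frac12]$.

Say the surviving pair is $(1,2)$, and choose any $i\in\{1,\ldots,k\}$. In the next period, give price relative 1 to the $i$th stock of group 3, $2/9$ to the $i$th stock of group 4, and 0 to all others.

Shrink $\Theta$ so that $\tau$ maps it onto $[i-\frac14,i+\frac14]$. Throughout this interval, Lemma 3 puts a $1-o(1)$ fraction of group 4 in its $i$th stock. Let $\phi$ be the corresponding fraction for group 3. By (9), the new values of $z$ and $\zeta$ satisfy

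$$z'=\tfrac98\phi+o(1),\qquad \zeta'=\left(\frac{2z}{9\kappa}+o(1)\right)\zeta>\frac{\zeta}{5\kappa}.$$

Where $\tau=i-\frac14$ we have $\phi=1-o(1)$, and where $\tau=i+\frac14$ we have $\phi=o(1)$. Since $9/8>1+c/10$, we can shrink $\Theta$ again so that $z'$ maps it onto $[1,1+c/10]$. The new pointer then takes a value at most 0 and a value at least $k+1$. The invariant is restored.

For any infinite sequence of choices $i$, the nested intervals have a common point $\theta$. The wealth of $T_\theta$ after $n$ periods is at least $10^{-3}(5\kappa)^{-(n-2)}$.

Meanwhile ALG has at most one dollar after period 2. Before each later trade it owns nothing in the pair of groups about to survive, so it can place at most a $1/\kappa$ fraction of its wealth there. Some choice of $i$ therefore multiplies its wealth by at most $1/(k\kappa)$. The ratio is at most $1000(5/k)^{n-2}$. □

## 4. Analysis with four stocks

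Theorem 1 gives a vanishing ratio once $m\ge29$. With fewer stocks a correct prediction is worth less, so the remaining moves must give almost nothing away to the on-line investor.

**Theorem 2.** *For every $0<c\le1$ and $m\ge4$ there are a linear family and a constant $C$ with the following property. For every strategy ALG there are an infinite market and a parameter $\theta$ such that, for all $n$,*

$$\frac{\text{wealth of ALG}}{\text{wealth of }T_\theta}\le C\,(0.995)^n.$$

**Proof:** Let groups 2 and 3 be single stocks. Group 1 contains the rest, divided into two nonempty teams, $+$ and $-$. Put $z=1+c/2$ and $\delta=c/100$, and let $|\theta|\le\delta/40$. Give the teams the vectors $\pm w$, where

$$w\cdot(1,\kappa,\kappa)=0,\qquad w\cdot(\kappa,1,z(1+\tau))=\tau-\theta\quad\text{for all }\tau.$$

These equations are solvable because $\kappa>1$. Give the other two stocks the vector 0, and apply Lemma 3. Again $o(1)$ refers to its tolerance.

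*The market.* There are three states, with valuations

$$q^R=(\kappa,1,z),\qquad q^A=(1,\kappa,z),\qquad q^B=(1,z,\kappa),$$

and the following moves.

| From | To | $y$ | Winning team | Weight |
|---|---|---|---|---|
| $R$ | $A$ | $(\frac32,\frac12,1)$ | $+$ | $2/3$ |
| $R$ | $B$ | $(\frac32,1,\frac12)$ | $-$ | $2/3$ |
| $A$ or $B$ | $A$ | $(\frac32,\frac12,1)$ | | $2/3$ |
| $A$ or $B$ | $R$ | $(0,2,1)$ | | $1/3$ |

A move from $S$ to $S'$ gives the groups the price relatives $y\circ q^S/q^{S'}$. In a move from $R$, we further multiply the winning team's price relative by $1+2\delta$ and set the losing team's to 0.

A *round* consists of a move out of $R$, then $\ell\in\{0,1,2,3\}$ moves to $A$, and then a move to $R$. Its weight is the product of the weights of its moves. The eight possible rounds have total weight $\frac43(1-(\frac23)^4)=\frac{260}{243}$.

*The on-line investor.* In state $S$, value her holdings by $\Phi=q^S\cdot[g]$. By (1), trading cannot increase $\Phi$. A move multiplies each stock's contribution by its entry of $y$, adjusted for the winning and losing teams.

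From $A$ or $B$, the weighted sum of these multipliers is 1 for every stock. From $R$ it is at most $1+2\delta$. Hence some round multiplies $\Phi$ by at most $(1+2\delta)\frac{243}{260}$. We always choose such a round.

*The policy.* In state $S$, write the totals after trading as $u/q^S$. Suppose the coordinates of $u$ are within $2\delta$ of 1. By Property 3, after a move $T_0$ leaves untouched the group $l$ with $y_l=1$. If $i$ and $j$ are the other groups, then

$$u_l'=u_l,\qquad u_i'=u_j'=\tfrac12(y_iu_i+y_ju_j). \tag{10}$$

These are averages, since $y_i+y_j=2$. For a move from $R$, we first replace $u_1$ by $(1+2\delta)\phi u_1$, where $\phi$ is the fraction of group 1 held in the winning team. We will restrict $\theta$ so that this number is within $\delta$ of 1. The policy $T_\theta$ follows (10) up to $o(1)$.

At the start of a round, normalize $u_2=1$ and put $\tau=u_2/u_3-1$. Then $u_1=1+o(1)$, and the scores of the teams are a positive multiple of $\pm(\tau-\theta)+o(1)$. We maintain this invariant:

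> On the closed interval $\Theta$ we have $|\tau|\le\delta/20$, and $\tau-\theta$ takes values above $\delta/50$ and below $-\delta/50$.

Two initial periods establish it. In the first, only group 3 survives, after which $T_0$ holds totals proportional to $(1,1,\kappa)$. The second carries these totals to a multiple of $(0,2,1)/q^R$. Then $\tau=o(1)$ for every $\theta$.

Fix any round. Group 1 was empty before the last trade, so the invariant and Lemma 3(b) show that $\phi$ takes values $o(1)$ and $1-o(1)$ on $\Theta$. Shrink $\Theta$ so that $s=(1+2\delta)\phi u_1-1$ maps it onto $[-\delta,\delta]$.

Starting (10) from $(1+s,1,1)$, the round ends with

$$u_2-u_3=\begin{cases}\ \ \,3s/4&\text{if it begins }R\to A,\\ -3s/4&\text{if it is }R\to B\to R,\\ -3s/16&\text{otherwise.}\end{cases}$$

The actual initial value of $u_3$ differs from 1 by at most $\delta/19$. Since (10) takes averages, this changes the final difference by at most $\delta/19$. At $s=\delta$ and $s=-\delta$, the new values of $\tau$ therefore have opposite signs and exceed $\delta/10$ in absolute value. Shrink $\Theta$ so that the new $\tau$ maps it onto $[-\delta/20,\delta/20]$. This restores the invariant. Throughout the round, all coordinates of $u$ stay above $1-2\delta$.

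For $\theta$ in all the nested intervals, each round multiplies $\Phi/u_2$, taken without renormalizing, by at most

$$\frac{1+2\delta}{1-2\delta}\cdot\frac{243}{260}<0.973<(0.995)^5.$$

This quantity is within a constant factor of the wealth ratio. A round lasts at most five periods, and the initial periods and an unfinished round contribute bounded factors. □

## 5. Analysis with three stocks

For three stocks we use a different mechanism. One stock will be nearly a mixture of the other two, so that the no-trade region is close to a line segment. The policy's position along this segment will predict the next move.

**Theorem 3.** *For every $\delta>0$ there are $c_0,\gamma>0$ and a random market on three stocks with the following properties. Its price relatives lie in $[1-\delta,1+\delta]$, and after two periods its prices are martingales. Yet for every $0<c\le c_0$ there is a linear family such that, almost surely, some $T_\theta$ has exponential growth rate greater than $\gamma$.*

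*Consequently there is a constant $C$ such that for every ALG, even one that pays no commission, some realization of the market and some $\theta$ satisfy*

$$\frac{\text{wealth of ALG}}{\text{wealth of }T_\theta}\le Ce^{-\gamma n}\quad\text{for all }n.$$

**Proof:** Choose $N\ge13$ so that $a=15/(2N-1)<\delta$, and put

$$v=(1-N,\ N,\ -1),\qquad u=\frac1{4N}(-N-1,\ 2-N,\ 2N-1).$$

The vectors $\mathbf 1,u,v$ are orthogonal, and $0<|u_j|<\frac12$. We introduce a scale $\varepsilon$. All estimates hold uniformly as $\varepsilon\to0$ and $c/\varepsilon\to0$, with $N$ fixed. At the end we fix a small $\varepsilon$ and take $c_0=\varepsilon^2$.

*The models.* For $|\theta|\le0.15$, let

$$y^\pm=\mathbf 1\pm u+\frac{c\theta v}{\|v\|^2},\qquad\lambda=\frac{c}{\varepsilon\|v\|^2}.$$

Let $r_j^\pm$ be 1 if $\pm u_j>0$ and $\kappa$ otherwise. The model $P_\theta$ gives probability $(1-\lambda)/2$ to each of $y^\pm/r^\pm$, with valuations $r^\pm$. It gives probability $\lambda/3$ to each $e_j$, with the valuation that is 1 at $j$ and $\kappa$ elsewhere. Thus

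$$F(h)=\frac{1-\lambda}2\big(\log(h\cdot y^+)+\log(h\cdot y^-)\big)+\frac\lambda3\sum_j\log h_j.$$

Let $h=\mathbf 1+p$ be a resting point with $|h|=3$. Property 3 and the identity $h\cdot\nabla F(h)=1$ give

$$\nabla F(h)=\big(\tfrac13+O(c)\big)(\mathbf 1+c\chi), \tag{11}$$

where the first factor is a scalar, and $\chi\in[0,1]^3$ is 1 on stocks bought and 0 on stocks sold. As $p\cdot\mathbf 1=0$, we get $p\cdot\nabla F(h)=O(c\|p\|)$. Direct differentiation gives

$$-p\cdot\nabla F(h)=\frac{(1-\lambda)(u\cdot p)^2}{9-(u\cdot p)^2}+\frac\lambda3\sum_j\frac{p_j^2}{h_j}+O(c\|p\|).$$

Hence $(1-\lambda)(u\cdot p)^2+\lambda\|p\|^2=O(c\|p\|)$. It follows that $\|p\|=O(\varepsilon)$ and $u\cdot p=O(\sqrt{c\varepsilon})=o(\varepsilon)$. Defining the *position* $t=v\cdot h/(\varepsilon\|v\|^2)$, we have

$$h=\mathbf 1+\varepsilon tv+o(\varepsilon).$$

Differentiating in the direction $v$ gives $v\cdot\nabla F(h)=\frac c3(\theta-t+o(1))$. Comparing with (11),

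$$t=\theta+(N-1)\chi_1-N\chi_2+\chi_3+o(1). \tag{12}$$

Resting points are nearly uniform, while every coordinate of every atom $x$ stays bounded away from the mean of its coordinates. So from $h\circ x$, the maximizer of $F$ buys the stocks with $r_j^x=\kappa$ and sells the others. By Property 3, (4) is then an equality. Lemma 2, with zero slack and $\mu=0$, shows that $T_\theta(g)$ is exactly the maximizer of $F$.

*One period.* We use price relative vectors

$$x(b,b')=(1-b-b',\ 1+b,\ 1+b').$$

Write such a vector as $x^0+\varepsilon x^1$, with $x^0$ and $x^1$ fixed. The commission costs an $O(c)=o(\varepsilon)$ fraction of wealth, so the period multiplies the policy's wealth after trading by

$$1+\varepsilon t\,(v\cdot x^0)/3+o(\varepsilon). \tag{13}$$

Stock $j$ is bought if $x_j^0<1$ and sold if $x_j^0>1$. Suppose exactly one stock $l$ has $x_l^0=1$. Then (12) confines the new position $t'$, up to $o(1)$, to the interval $I$ obtained by letting $\chi_l$ range over $[0,1]$. On the scale where the new wealth is 3, the holding of stock $l$ before the trade is $1+\varepsilon v_l\hat t+o(\varepsilon)$, where

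$$v_l\hat t=v_lt+x_l^1-t\,(v\cdot x^0)/3.$$

If $l$ is not traded, then $t'=\hat t+o(1)$. If it is bought, then $v_lt'\ge v_l\hat t-o(1)$, while $\chi_l=1$ puts $t'$ at the end of $I$ where $v_lt'$ is smallest. A sale is symmetric. In every case, $t'$ is within $o(1)$ of the point of $I$ nearest $\hat t$.

Put $M=N-\frac12$. For a sign $s=\pm1$, we obtain two kinds of moves.

- An *ordinary move* $x(sa,\varepsilon z)$ has $\hat t=(1+5s)t-z$. Its interval $I$ contains $sM+[-0.35,0.35]$.
- A *rare move* $x(\varepsilon z,-sa)$ has $\hat t=\big(1+\frac{sa(N-2)}{3N}\big)t+z/N$, with slope at least $0.8$. Its interval $I$ contains $[-0.85,0.85]$.

*The market.* There are three states $\sigma\in\{-1,0,1\}$, with cells

$$J_0=[-0.1,0.1],\qquad J_{\pm1}=\pm M+[-0.3,0.3].$$

From each state there is an ordinary move of each sign $s$, leading to state $s$. From $\sigma=\pm1$ we take

$$z=(1+5s)(\sigma M+0.2s)-sM,$$

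and call $\sigma M+s[0.1,0.3]$ the *source* of the move. From state 0 we take $z=-sM$, with source $J_0$. In both cases $\hat t$ sends the center of the source to $sM$, with slope at least 4 in absolute value.

From $\sigma=\pm1$ there is also a rare move of sign $\sigma$, leading to state 0. Its source is $J_\sigma$, and its $z$ is chosen so that $\hat t$ sends $\sigma M$ to 0. For every move, positions at the two ends of the source are sent strictly beyond the two ends of the target cell.

We assign probabilities so that the expected price relative vector is $\mathbf 1$. From state 0, take $\frac12$ and $\frac12$. From $\sigma=\pm1$, the two ordinary values of $z$ average to $\sigma M+1$. Solving the linear equations gives probability $\frac12+O(\varepsilon)$ to each ordinary move, and $\varepsilon(M+\sigma)/a+O(\varepsilon^2)>0$ to the rare move.

The first period is $x(-a/2,a)$, after which $t=\theta-1+o(1)$ by (12). The second is a rare move of sign $+1$ for which $\hat t$ sends $-1$ to 0. As $\theta$ varies, the position now covers $J_0$, and we start the chain in state 0.

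*The gain.* By the interval fact, each infinite path of the chain has a $\theta$ whose position lies, in every period, in the source of the move about to occur. For an ordinary move of sign $s$ from $\sigma=\pm1$, (13) shows that log wealth grows by

$$5\varepsilon st+o(\varepsilon)\ \ge\ \varepsilon(5M\sigma s+0.4).$$

Every other move changes it by $O(\varepsilon)$. The chain is irreducible, and those other moves have long-run frequency $O(\varepsilon)$. The terms $\sigma s$ have long-run average $O(\varepsilon)$. By the ergodic theorem, the average of these lower bounds converges almost surely to at least $0.4\varepsilon-O(\varepsilon^2)$, which exceeds $\gamma=\varepsilon/3$.

For a suitable $C'$, with probability greater than $\frac12$ the selected policy therefore has wealth at least $e^{\gamma n}/C'$ for all $n$. The wealth of ALG is at most 4 during the first two periods and is then a nonnegative supermartingale. With probability at least $\frac12$ it never exceeds 8. Some path has both properties. □

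## 6. The policy fitted to the market

One might object that the model $P_\theta$ need not resemble the market on which its policy is run. The next theorem removes this objection.

**Theorem 4.** *Let $m\ge4$ and $0<c\le1$, or let $m=3$ and $0<c\le c_0$. There is $\gamma'>0$ such that, for all large $n$ and every ALG, there is a market of length $n$ whose empirical distribution $\hat P$ is a model and on which*

$$\frac{\text{wealth of ALG}}{\text{wealth of }T_{\hat P}}\le e^{-\gamma'n}.$$

**Proof:** We run an earlier construction for a small fraction of the time, and use the remaining periods to correct the frequencies.

The markets of Theorems 2 and 3 use finitely many price relative vectors. The interval arguments use only continuity and estimates with room to spare, so they survive a sufficiently small uniform perturbation of the policies. By Lemma 1(a), we may therefore add those vectors to every $P_\theta$ as atoms of small positive probability. Let the resulting list have $L$ atoms.

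For large $n$, we may likewise round the probabilities to positive multiples $n_\ell/n$ of $1/n$, summing to one. The bound $Ce^{-\gamma k}$ on the ratio after $k$ periods persists, with constants independent of $n$ and ALG.

Fix $\alpha>0$ smaller than half of every atom's probability. Run the construction for $k=\lfloor\alpha n\rfloor$ periods, and take the $\theta$ it provides. We fill the remaining periods so that atom $\ell$ of $P_\theta$ occurs $n_\ell$ times altogether. Then $\hat P=P_\theta$.

The frequencies required in the remaining periods differ from the probabilities of $P_\theta$ by $O(\alpha)$, so their relative entropy is $D=O(\alpha^2)$. An i.i.d. sample of length $n-k$ has exactly these frequencies with probability at least $(n+1)^{-L}e^{-(n-k)D}$ (Cover & Thomas, 2006, Theorem 11.1.4). By Lemma 1(b), some such sample multiplies the wealth ratio by at most $\kappa^2(n+1)^Le^{nD}$. The final ratio is at most

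$$C\kappa^2(n+1)^L\exp\big(-\gamma\lfloor\alpha n\rfloor+O(\alpha^2)n\big).$$

This is exponentially small when $\alpha$ is small enough. □

## 7. Monotone policies

Call a policy *monotone* if $g\le g'$ implies $T(g)\le T(g')$, coordinatewise. A CRP with portfolio $b$ is monotone, since by (1) it is $T(g)=b\min_r(r\cdot g)/(r\cdot b)$.

On two stocks every optimal policy is monotone. It either does not trade, or trades in one of the two directions to a fixed portfolio. It is therefore a continuous selection among three linear maps with nonnegative entries. Along an increasing segment, each coordinate of such a selection is nondecreasing.

Monotone homogeneous maps do not amplify multiplicative errors (Crandall & Tartar, 1980). This is enough for universality, with no parameterization at all.

**Theorem 5.** *For every $m\ge2$ and $0<c\le1$ there is a strategy ALG such that, for all markets, all monotone policies $T$, and all $n\ge2$,*

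$$\frac{\text{wealth of ALG}}{\text{wealth of }T}\ge\exp\big(-C_m\,n^{1-1/m}\log n\big),$$

*where $C_m$ depends only on $m$.*

**Proof:** For an integer $K\ge1$, let $\lceil g\rceil$ round each coordinate up to a multiple of $1/K$, and put $\rho=1+\kappa m/K$. Define

$$\tilde T(g)=\rho^{-2}\big\lceil T(\lceil g\rceil)\big\rceil\qquad\text{for }|g|=1,$$

and extend it homogeneously. By Property 2, $\rho^2g\to\rho\lceil g\rceil\to\lceil T(\lceil g\rceil)\rceil$, so $\tilde T$ is a policy. Monotonicity of $T$ gives $\tilde T\ge\rho^{-2}T$. By induction, using monotonicity again, the holdings of $\tilde T$ after $n$ periods dominate $\rho^{-2n}$ times those of $T$.

The policy $\tilde T$ is determined by a table with at most $m(K+1)^{m-1}$ entries, each taking at most $(K+m+1)^m$ values. Let ALG give a $1/(K(K+1))$ fraction of its money to each $K$, divided equally among the policies $\tilde T$ that arise for that $K$. The logarithm of its ratio to $T$ is at least

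$$-\frac{2\kappa mn}K-m^2(K+1)^{m-1}\log(K+m+1)-\log(K(K+1)).$$

Take $K$ to be the least integer that is at least $n^{1/m}$. □

For $m=2$ this recovers the universality found by Iyengar. It also shows that any family of policies with an exponential lower bound, including those constructed above, must contain policies that are not monotone.
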